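# Saturation of Randomly Sketched Shallow ReLU Nets for Arbitrary Laws of the Inner Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*— Random sketching draws the hidden layer of a shallow net at random and fits only the outer weights. Its known approximation rates stop improving at a critical smoothness. We determine how far this limit can be moved by changing the law $\mu$ of the inner weights. We consider $N$ independent ReLU$^k$ neurons with uniform thresholds, together with the polynomials of degree at most $k$, in $L^2$ of the ball in $\mathbb R^d$, $d\ge2$. For every $\mu$, we identify a packing quantity $\Lambda_N(\mu)$ such that no target other than these polynomials is approximated faster than $\Lambda_N(\mu)^{-1/2}$. For each $\mu$ and $N$, some normalized polynomial of degree $k+1$ attains this order. It equals the classical order $N^{-(d+2k+1)/(2d)}$ if and only if $\mu$ has a density in $L^{1+(2k+1)/d}$. For Sobolev smoothness $(d+2k+1)/2<r<d(k+1)$, we construct one law that approximates each target at the root mean square rate $N^{-r/d}$ up to a power of $\log N$. No law independent of $N$ removes the logarithm, and we find its critical exponent.**

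***Index Terms*— Lower bounds, Radon transform, random sketching, rectified linear unit (ReLU), saturation.**

## I. Introduction

Freezing a random hidden layer turns the training of a shallow net into linear least squares [1], [2]. The designer's remaining freedom lies in how that layer is sampled.

Wang, Zeng, and Lin [1] draw $n$ inner weights (directions) uniformly from the sphere and $\ell$ thresholds uniformly from an interval, and combine every direction with every threshold. With $n\sim\ell^{d-1}$ and $N=n\ell$, they obtain the optimal rate $N^{-r/d}$, up to logarithms, for Sobolev smoothness $r\le(d+1)/2$. In their Remark 2, they attribute the restriction on $r$ to saturation and point to depth as the remedy.

### A. Motivations

The scheme of [1] samples directions and thresholds in separate steps. We keep the thresholds uniform and ask what another law of the directions can achieve.

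The thresholds must first stop being shared between directions (Proposition 1). Then a small cap of directions with large mass behaves like a single direction with many thresholds, and this can improve the rate. The difficulty is to show that nothing else does. Random neurons form clusters, and unbounded outer weights turn a cluster into high-order differences. The available saturation theorems exclude this through a separation hypothesis.

### B. Main Contributions

The following statements concern $L^2$ approximation on the ball by independent neurons with uniform thresholds, plus the polynomials of degree at most $k$.

*1) Method:* We represent Radon transforms of functions on the ball by elements of an algebra. A function orthogonal to all sampled neurons is then obtained from a product with one factor per neuron. No separation or weight bound is needed.

*2) Lower Bound:* We determine the saturation order for every law of the directions. The lower bound holds with any prescribed confidence for every target that is not a polynomial of degree at most $k$.

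*3) Construction and Its Limit:* One fixed law extends the rate $N^{-r/d}$, in root mean square for each target and up to logarithms, to $(d+2k+1)/2<r<d(k+1)$. A logarithmic loss is unavoidable there for every fixed law, and we determine its critical exponent.

Section II describes the scheme and related work. Section III states the results, Section IV proves them, and Section V concludes.

## II. Random Sketching With a General Law

Fix integers $d\ge2$ and $k\ge0$. Let $\mathbb B$ and $\mathbb S$ be the unit ball and sphere of $\mathbb R^d$. Write $d\xi$ and $|E|$ for normalized surface measure, and $\mathcal P_k$ for the polynomials of degree at most $k$. Put
$$\sigma_{\xi,t}(x)=(\xi\cdot x-t)_+^k,\qquad s=\frac{d+2k+1}{2},$$
so that $2s-(d-1)=2k+2$. The case $k=1$ is ReLU. The case $k=0$ is the step function, which describes the narrow trapezoids of [1] in the limit.

Unmarked norms, distances, and inner products are those of $L^2(\mathbb B)$. The space $H^r(\mathbb B)$ carries the restriction norm. Constants $c,C$ may depend on $d,k$ and other fixed parameters, but never on $N$.

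### A. The Obstruction From Shared Thresholds

*Proposition 1:* For every set $T$ of $\ell\ge1$ real numbers,
$$\operatorname{dist}\big(x_1^{k+1},\ \mathcal P_k+\operatorname{span}\{\sigma_{\xi,t}:\xi\in\mathbb S,\ t\in T\}\big)\ge c\,\ell^{-s}.$$

The space of [1] consists of ReLU nets with at most $3\ell+3$ thresholds. When $n\sim\ell^{d-1}$, no choice of directions or trapezoid width therefore beats $N^{-(d+3)/(2d)}$, even for a quadratic target.

### B. The Sketching Scheme

Let $\mu$ be a Borel probability measure on $\mathbb S$. Draw $N$ independent pairs $(\xi_i,t_i)$ from $\mu\otimes\mathrm{Unif}[-1,1]$, and set
$$V_N=\mathcal P_k+\operatorname{span}\{\sigma_{\xi_i,t_i}:i\le N\},\qquad e_N(f)=\operatorname{dist}(f,V_N).$$
The outer weights are unrestricted. For ReLU, including $\mathcal P_1$ costs $d+1$ further neurons.

Since $\sigma_{-\xi,-t}=\pm\sigma_{\xi,t}$ modulo $\mathcal P_k$, we use the antipodal distance and its caps,
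$$\varrho(\xi,\eta)=\arccos|\xi\cdot\eta|,\qquad Q(\eta,h)=\{\xi:\varrho(\xi,\eta)\le h\}.$$
Call $Q(\eta,h)$ *rich* if $0<h\le2$ and $N\mu(Q(\eta,h))\ge1/h$. Define
$$\Lambda_N(\mu)=\sup\Big\{\sum_ih_i^{-(2k+2)}:\ Q(\eta_i,h_i)\text{ are disjoint rich caps}\Big\}.\tag{1}$$
Rich caps have radius at least $1/N$, and caps of radius $2$ are rich. Hence $0<\Lambda_N(\mu)<\infty$.

*Remark 1:* A rich cap plays the role of one direction with $1/h$ thresholds. The uniform law has $\Lambda_N\asymp N^{2s/d}$, and a point mass has $\Lambda_N\asymp N^{2k+2}$.

### C. Related Work

For $r\le s$, the rate $N^{-r/d}$ holds with well-distributed deterministic parameters [3], [4]. It holds up to logarithms with uniform random parameters [4]. He and Tian [5] remove the logarithm at $r=s$ for each target by adding deterministic neurons. Siegel and Xu [8] showed that nets with freely chosen parameters reach $N^{-(k+1)}$, up to a logarithm, for very smooth targets. Giving more thresholds to the directions of low frequencies, as we do, goes back to their construction.

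The closest lower bounds are due to Mao and Xu [6] on the sphere and to Liu, Mao, and Xu [7] on bounded domains. For targets of smoothness greater than $s$, they have the form $N^{-1/2}\underline h^{\,k+1/2}$, where $\underline h$ is the antipodal separation of the parameters. This is sharp for quasi-uniform parameters. Independent uniform parameters typically have $\underline h\asymp N^{-2/d}$, so the bound then loses a factor $N^{(2k+1)/(2d)}$. Theorem 1 removes this loss, drops the smoothness assumption, and covers every $\mu$.

Several tools are borrowed. Functions whose Radon transform vanishes on given data are the "ghosts" of tomography [11], [12]. Our algebra consists of boundary values of holomorphic functions on the Lie ball [13], though no theory of that domain is needed. The scale function in Section IV-B resembles Shen's auxiliary function [14]. The upper bounds adapt the combination of local interpolation and variance reduction in [5], [9], [10].

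## III. Theoretical Behaviors

### A. Approximation Capability

Let $\mathcal F$ be the set of homogeneous polynomials of degree $k+1$ with norm one.

*Theorem 1:*

(a) For every $f\in L^2(\mathbb B)\setminus\mathcal P_k$, there is $c_f>0$ such that, for all $\mu$, $N\ge1$, and $\delta\in(0,1)$, with confidence $1-\delta$,
$$e_N(f)\ge c_f\,\delta^{s}\,\Lambda_N(\mu)^{-1/2}.$$

(b) For all $\mu$ and $N\ge1$, with constants depending only on $d$ and $k$,
$$\min_{f\in\mathcal F}\mathbb E\,e_N(f)^2\asymp\Lambda_N(\mu)^{-1}.$$

The minimizer in (b) may depend on $\mu$ and $N$. We next relate $\Lambda_N$ to the regularity of $\mu$. Put $p_*=2s/d$ and, for $1\le p<p_*$,
$$\alpha_p=\frac{(k+1)p}{dp-d+1},\qquad\gamma_p(r)=\frac{\alpha_p\,(r-s)}{d\alpha_p-s}.$$
As $p$ increases from $1$ to $p_*$, $\alpha_p$ decreases from $k+1$ to $s/d$. Let $\mathcal M_1$ be the set of all laws. For $p>1$, let $\mathcal M_p$ be the set of laws with a weak-$L^p$ density, that is, with $\mu(E)\le K|E|^{1-1/p}$ for some $K$ and all Borel sets $E$.

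*Theorem 2:*

(a) Always $\Lambda_N(\mu)\ge cN^{2s/d}$. If $\mu$ has a density in $L^{p_*}$, then $\Lambda_N(\mu)\asymp N^{2s/d}$. Otherwise $N^{-2s/d}\Lambda_N(\mu)\to\infty$.

(b) If $1\le p<p_*$ and $\mu\in\mathcal M_p$, then $\Lambda_N(\mu)\le CN^{2\alpha_p}$.

(c) For $1\le p<p_*$ and $\varepsilon>0$, there is one law $\mu\in\mathcal M_p$, independent of $N$ and $r$, such that for all $N\ge2$ and $f\in H^r(\mathbb B)$,
$$\big(\mathbb E\,e_N(f)^2\big)^{1/2}\le C\|f\|_{H^r}\begin{cases}N^{-r/d}(\log N)^{\gamma_p(r)+\varepsilon},&s<r<d\alpha_p,\\ N^{-\alpha_p},&r>d\alpha_p.\end{cases}$$

Thus the uniform law has the slowest saturation order of all laws, and the best order in $\mathcal M_p$ is exactly $N^{-\alpha_p}$. The next theorem shows that the exponent $\gamma_1$ is sharp.

*Theorem 3:* Let $s<r<d(k+1)$, $\varepsilon>0$, and $\delta\in(0,1)$. For every fixed law $\mu$, there are infinitely many $N$ and deterministic $f_N$ with $\|f_N\|_{H^r}\le1$ such that, with confidence $1-\delta$,
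$$e_N(f_N)\ge N^{-r/d}(\log N)^{\gamma_1(r)-\varepsilon},\qquad\gamma_1(r)=\frac{(k+1)(2r-d-2k-1)}{(d-1)(2k+1)}.$$

### B. Learning Performances

As in [1], let $D$ be an i.i.d. sample with outputs bounded by $M_0$ and regression function $f_\rho$. Assume that the $L^2$ norm of the input distribution satisfies $\|\cdot\|_\rho\le C\|\cdot\|$. Let $f_D$ be the least-squares estimator on $V_N$, truncated at $\pm M_0$, where the sketch is independent of $D$.

*Corollary 1:* Let $f_\rho\in H^r(\mathbb B)$ with $s<r<d(k+1)$, and let $|D|\ge2$. Take the law of Theorem 2(c) with $p=1$, and $N=\lceil|D|^{d/(2r+d)}\rceil$. Then, in expectation over the data and the sketch,
$$\mathbb E\|f_D-f_\rho\|_\rho^2\le C|D|^{-\frac{2r}{2r+d}}(\log|D|)^{\max\{1,\,2\gamma_1(r)+2\varepsilon\}}.$$

Indeed, [16, Th. 11.3] bounds the left side by $CN\log|D|/|D|+C\,\mathbb E\,e_N(f_\rho)^2$. For ReLU, this is the minimax rate up to logarithms for $(d+3)/2<r<2d$.

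## IV. Proofs

### A. An Algebra of Radon Transforms

Fix $M=2d(k+1)$ and $L=M+1$. By Plancherel's theorem, for $\phi\in H^M(\mathbb R)$, $\lambda>0$, and $0\le b\le M$,
$$\|\phi\|_{\dot H^b}^2\le\lambda^{2b}\big(\|\phi\|_2^2+\lambda^{-2M}\|\phi^{(M)}\|_2^2\big).\tag{2}$$

Call $R:\mathbb S\times\mathbb R\to\mathbb R$ *admissible* if:

- $R$, all its $\xi$-derivatives, and its first $M$ $t$-derivatives are continuous;
- $R(\xi,t)=0$ for $|t|\ge1$, and $R(-\xi,-t)=R(\xi,t)$;
- for each $j\ge0$, $\int t^jR(\xi,t)\,dt$ agrees on $\mathbb S$ with a homogeneous polynomial of degree $j$.

*Lemma 1:* For admissible $R$, there is $\psi\in H^{k+1}(\mathbb R^d)$, supported in $\mathbb B$ and linear in $R$, with $\int\psi=\int R(\xi,t)\,dt$. For $v\in\mathbb S$, the function $g=\partial_v^{k+1}\psi$ is orthogonal to $\mathcal P_k$ and satisfies
$$\langle g,\sigma_{\xi,t}\rangle=(-1)^{k+1}k!\,(v\cdot\xi)^{k+1}R(\xi,t)\quad\text{for all }(\xi,t),\tag{3}$$
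$$\|g\|_{\dot H^r(\mathbb R^d)}^2=c\int|v\cdot\xi|^{2k+2}\|R(\xi,\cdot)\|_{\dot H^{s+r}}^2\,d\xi,\qquad0\le r\le M-s.\tag{4}$$

*Proof:* We use the Helgason–Ludwig theorem [11, Th. II.4.2]. An even Schwartz function on $\mathbb S\times\mathbb R$ satisfying the above moment conditions is the Radon transform of a Schwartz function. If the former vanishes for $|t|\ge a$, the latter vanishes for $|x|\ge a$.

Convolving $R$ in $t$ with an even mollifier preserves evenness. It also preserves the moment conditions, because $|\xi|^2=1$. Apply the theorem and let the mollifier shrink. By the Fourier slice theorem and Plancherel's theorem, the resulting functions converge in $H^{k+1}$. Their limit $\psi$ is supported in $\mathbb B$, and $\hat\psi(\omega\xi)=\hat R(\xi,\omega)$ everywhere.

Polar coordinates give (4). The image of $g(x)\,dx$ under $x\mapsto\xi\cdot x$ has density $(v\cdot\xi)^{k+1}\partial_t^{k+1}R(\xi,\cdot)$. Integration by parts gives (3) and $g\perp\mathcal P_k$. ∎

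*Proof of Proposition 1:* Split $[0,1]$ into $2\ell$ equal intervals. At least $\ell$ of them contain no $|t|$, $t\in T$, in their interior. Put a rescaled copy of a fixed nonnegative smooth bump of height one on each of these, and extend evenly.

This gives an admissible $R$, independent of $\xi$, with $R|_T=0$, $\int R\ge c$, and $\|R\|_{\dot H^s}\le C\ell^s$. Let $v$ be the first coordinate vector. Then $g$ is orthogonal to the space in question, $\|g\|\le C\ell^s$, and $|\langle x_1^{k+1},g\rangle|=(k+1)!\int R\ge c$. ∎

Let $\mathcal A$ consist of the smooth functions on $\mathbb S\times(\mathbb R/2\pi\mathbb Z)$ of the form
$$\Phi(\xi,\vartheta)=\sum_{m\ge0}\Phi_m(\xi)e^{im\vartheta},$$
where $\Phi_m$ is a real homogeneous polynomial of degree $m$. This is a real algebra. If $\Phi\in\mathcal A$ and $|\Phi-1|\le1/2$, then $1/\Phi\in\mathcal A$, since it is smooth and is the uniform sum of $\sum_j(1-\Phi)^j$. Define
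$$R_\Phi(\xi,\cos\vartheta)=(\sin\vartheta)^{2L-1}\operatorname{Re}\big(e^{2iL\vartheta}\Phi(\xi,\vartheta)\big),\qquad0\le\vartheta\le\pi,$$
and $R_\Phi(\xi,t)=0$ for $|t|>1$.

*Lemma 2:* $R_\Phi$ is admissible, $\int R_1\,dt\ne0$, and
$$|\partial_t^jR_\Phi(\xi,\cos\vartheta)|\le C\max_{i\le j}|\partial_\vartheta^i\Phi(\xi,\vartheta)|,\qquad j\le M.\tag{5}$$

*Proof:* Each application of $\partial_t=-(\sin\vartheta)^{-1}\partial_\vartheta$ lowers the power of $\sin\vartheta$ by at most two. Since $2L-1-2M=1$, this gives (5) and the required continuity. Evenness follows from $\Phi_m(-\xi)=(-1)^m\Phi_m(\xi)$. Finally,
$$\int t^jR_\Phi\,dt=\sum_m\Phi_m(\xi)\int_0^\pi\cos^j\vartheta\,\sin^{2L}\vartheta\,\cos((m+2L)\vartheta)\,d\vartheta.$$
Only terms with $m\le j$ and $j-m$ even survive, which proves the moment conditions. For $\Phi=1$ and $j=0$, the value is $(-1/4)^L\pi$. ∎

We write $g_\Phi$ for the function that Lemma 1 associates with $R_\Phi$ and a fixed $v$.

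### B. A Scale Function

For a rich cap $Q=Q(\eta,h)$, put
$$H_Q(\xi)=h^{1/d}\big(h+\varrho(\xi,\eta)\big)^{1-1/d},\qquad H=\inf_{Q\text{ rich}}H_Q.$$
Then $1/N\le H\le2$, and $H$ is $1$-Lipschitz for $\varrho$. Subadditivity and $h\le H_Q$ give
$$H_Q(\xi')\le H_Q(\xi)+H_Q(\xi)^{1/d}\varrho(\xi,\xi')^{1-1/d}.$$
Hence
$$H(\xi')\le2H(\xi)^{1/d}\big(H(\xi)+\varrho(\xi,\xi')\big)^{1-1/d}.\tag{6}$$

*Lemma 3:* The following hold with constants independent of $\mu$.

(a) Every family $\mathcal Q$ of rich caps contains disjoint caps, of radii $h_i$, such that $\int\sup_{Q\in\mathcal Q}H_Q^{-2s}\,d\xi\le C\sum_ih_i^{-(2k+2)}$. In particular, $\int H^{-2s}d\xi\le C\Lambda_N(\mu)$.

(b) For continuous $\varphi\ge0$, let $\varphi^*(\xi)$ be its maximum on $Q(\xi,H(\xi)/2)$. Then $N\int\varphi\,d\mu\le C\int\varphi^*H^{-d}\,d\xi$.

(c) For every $\xi$, $\ N\int H(\eta)\big(1+\varrho(\xi,\eta)/H(\eta)\big)^{-d}d\mu(\eta)\le C$.

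*Proof:* (a) Successively choose $Q_i\in\mathcal Q$ disjoint from its predecessors, with radius at most twice the infimum of the radii still available. The process terminates because radii are at least $1/N$. If $Q\in\mathcal Q$ has radius $h$, the first $Q_i$ meeting it has $h_i\le2h$, so $H_{Q_i}\le5H_Q$. Since $2s>d$, we have $\int H_{Q_i}^{-2s}d\xi\le Ch_i^{d-1-2s}$. Sum over $i$.

(b) For fixed $\eta$, the cap $Q(\eta,H(\eta)/3)$ has measure $\asymp H(\eta)^{d-1}$. For $\xi$ in it, $H(\xi)\asymp H(\eta)$ and $\eta\in Q(\xi,H(\xi)/2)$. Therefore
$$\varphi(\eta)\le C\int\mathbf 1\{\eta\in Q(\xi,H(\xi)/2)\}\,\varphi^*(\xi)H(\xi)^{1-d}\,d\xi.$$
By the definition of $H$, the cap $Q(\xi,H(\xi)/2)$ is not rich, so its mass is less than $2/(NH(\xi))$. Integrate in $\eta$.

(c) Let $\varphi$ be the integrand. The Lipschitz property gives $\varphi^*\le C\varphi$ and $H(\eta)+\varrho\ge(H(\xi)+\varrho)/2$, where $\varrho=\varrho(\xi,\eta)$. By (b) and (6), the left side is at most
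$$C\int\frac{H(\eta)\,d\eta}{(H(\eta)+\varrho)^d}\le C\int\frac{H(\xi)^{1/d}\,d\eta}{(H(\xi)+\varrho)^{d-1+1/d}}\le C.\qquad∎$$

### C. Constructing a Function Orthogonal to All Neurons

The following lemma is the source of all our lower bounds for $V_N$.

*Lemma 4:* Let the pairs $(\xi_i,t_i)$ be i.i.d., where $\xi_i\sim\mu$ and $t_i$ has conditional density at most $1$ given $\xi_i$. Let $Y\ne0$ be a real homogeneous polynomial of degree $m$, and put $\Psi=Y(\xi)e^{im\vartheta}$. For every $f\in L^2(\mathbb B)$, with confidence $1-\delta$,
$$e_N(f)\ge c\,\delta^s\,|\langle f,g_\Psi\rangle|\,I^{-1/2},\qquad I=\int Y^2\,(m+1/H)^{2s}\,d\xi,\tag{7}$$
where $c$ depends only on $d$ and $k$.

*Proof:* Let $\kappa\in(0,1/2]$ be chosen below, and put $\lambda(\xi)=1/(\kappa H(\xi))\ge1$.

*Step 1: One factor per neuron.* Consider a neuron with direction $\eta$ and threshold $\cos\vartheta_0$, where $0<\vartheta_0<\pi$. Put $n=\lceil\lambda(\eta)\rceil$, $\chi=\arccos(\xi\cdot\eta)$, and
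$$F(z)=\Big(\frac{1+z+\dots+z^{n-1}}n\Big)^{M+d+2},$$
$$p_\pm(\xi,\vartheta)=F\big(e^{i(\vartheta\mp\vartheta_0+\chi)}\big)\,F\big(e^{i(\vartheta\mp\vartheta_0-\chi)}\big).$$
If $F=\sum_ac_az^a$, the coefficient of $e^{ij\vartheta}$ in $p_\pm$ is
$$e^{\mp ij\vartheta_0}\sum_{a+a'=j}c_ac_{a'}\cos((a-a')\chi).$$
The sum is a polynomial in $\xi\cdot\eta$ of degree at most $j$ and with the parity of $j$. It thus agrees on $\mathbb S$ with a real homogeneous polynomial of degree $j$. The coefficients of $p_+$ and $p_-$ are conjugate, so
$$b=(1-p_+)(1-p_-)\in\mathcal A,\qquad b(\eta,\vartheta_0)=0.$$
For a threshold outside $(-1,1)$, set $b=1$. Let $B=b_1\cdots b_N$ be the product over the sample.

*Step 2: The product is close to one.* At a fixed point $(\xi,\vartheta)$, define
$$[\Phi]=\sum_{j=0}^M\frac{|\partial_\vartheta^j\Phi(\xi,\vartheta)|}{j!\,\lambda(\xi)^j}.$$
This seminorm is submultiplicative by Leibniz's rule.

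Write $|y|_{\mathbb T}=\operatorname{dist}(y,2\pi\mathbb Z)$. Summation by parts bounds the $j$th derivative of $n^{-1}\sum_{a<n}e^{iay}$ by $Cn^j/(1+n|y|_{\mathbb T})$. Also $|y+\chi|_{\mathbb T}+|y-\chi|_{\mathbb T}\ge2\varrho$, where $\varrho=\varrho(\xi,\eta)$. Thus, for $j\le M$,
$$|\partial_\vartheta^jp_\pm|\le Cn^j(1+n\varrho)^{-M-d}\big(1+n|\vartheta\mp\vartheta_0+\chi|_{\mathbb T}\big)^{-2}.$$
Since $n\le2\lambda(\eta)$ and $H$ is $1$-Lipschitz,
$$\frac n{1+n\varrho}\le\frac2{\kappa(H(\eta)+\varrho)}\le2\lambda(\xi).$$
It follows that
$$[p_\pm]\le C\big(1+\varrho/H(\eta)\big)^{-d}\big(1+n|\vartheta\mp\vartheta_0+\chi|_{\mathbb T}\big)^{-2}.$$

The angle $\vartheta_0$ has conditional density at most $1$, so averaging the last factor gives at most $C/n\le C\kappa H(\eta)$. By Lemma 3(c), the independent variables $X_i=[b_i-1]$ satisfy $X_i\le C$ and $\mathbb EX_i\le C\kappa/N$. Since $[B-1]\le\prod_i(1+X_i)-1$,
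$$\mathbb E[B-1]^2\le\prod_i\mathbb E(1+X_i)^2-1\le e^{C\kappa}-1\le\delta/4\tag{8}$$
at every point $(\xi,\vartheta)$, once we choose $\kappa=c\delta$.

*Step 3: Normalization on an event.* Let $y>0$, and suppose that $\mathcal E=\{e_N(f)<y\}$ has probability at least $\delta$. Write $\mathbb E'$ for expectation conditional on $\mathcal E$. The product $B$ ranges over a bounded subset of a finite-dimensional subspace of $\mathcal A$, so $\bar B=\mathbb E'B\in\mathcal A$.

By (8), $\mathbb E'[B-1]^2\le1/4$ and $[\bar B-1]\le1/2$ everywhere. Hence $1/\bar B\in\mathcal A$, $[1/\bar B]\le2$, and $\mathbb E'[B/\bar B]^2\le9$.

Set $\Phi=\Psi B/\bar B$. Then $R_\Phi(\xi_i,t_i)=0$ for all $i$, so $g_\Phi\perp V_N$ by (3). Linearity gives $\mathbb E'g_\Phi=g_\Psi$. By (5),
$$|\partial_t^jR_\Phi|\le C|Y|\,(m+\lambda(\xi))^j\,[B/\bar B],\qquad j\le M.$$
Using (2) at scale $m+\lambda(\xi)$, and then (4), we get $\mathbb E'\|g_\Phi\|^2\le C\delta^{-2s}I$. Therefore
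$$|\langle f,g_\Psi\rangle|=|\mathbb E'\langle f,g_\Phi\rangle|\le\mathbb E'\big(e_N(f)\|g_\Phi\|\big)\le Cy\,\delta^{-s}I^{1/2}.$$
If $\langle f,g_\Psi\rangle\ne0$, this fails when $y$ is the right side of (7) with $c$ small enough. For that $y$, the event $\mathcal E$ has probability less than $\delta$. If $\langle f,g_\Psi\rangle=0$, there is nothing to prove. ∎

### D. Preliminaries for the Upper Bounds

Let $\Pi$ be a Poisson process on $\mathbb S\times\mathbb R$ with intensity $(N/8)\,\mu\otimes dt$. Let $V(\Pi)$ be the span of $\mathcal P_k$ and the neurons of $\Pi$. Neurons with $|t|>1$ belong to $\mathcal P_k$ on $\mathbb B$. Put
$$\Gamma(\xi)=\sup_t\mathbb E\operatorname{dist}(\sigma_{\xi,t},V(\Pi))^2.$$

*Lemma 5:* Let $a>0$ and $0<h\le2$.

(a) If $N\mu\ge(a/h)\nu$ for a probability measure $\nu$ on a cap of radius $h$, then $\nu\{\Gamma\le C_ah^{2k+1}\}\ge1/2$.

(b) If $N\mu\ge ah^{-d}\,d\xi$ on $Q(\zeta,2h)$, then $\Gamma(\zeta)\le C_ah^{2k+1}$.

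*Proof:* (a) It suffices to use a subprocess of intensity $(a/8h)\,\nu\otimes dt$. After replacing $(\xi,t)$ by $(-\xi,-t)$ where needed, we may assume that its directions lie within Euclidean distance $2h$ of one another.

Let $D_0$ be the dimension of the polynomials of degree at most $k$ on $\mathbb R^{d+1}$. Say that points $z_i$ *reproduce* $z$ if there are $c_i$ with $\sum|c_i|\le D_0$ such that $q(z)=\sum c_iq(z_i)$ for all these polynomials $q$. In any finite list, all but at most $D_0$ points are reproduced by the others. To see this, choose a basis of maximal volume among the evaluation functionals and use Cramer's rule.

By exchangeability, $4D_0$ independent points from $\nu\otimes\mathrm{Unif}[0,1]$ fail to reproduce a further independent point with probability less than $1/4$. Hence, for $\xi$ in a set of $\nu$-measure at least $1/2$, there is $u\in[0,1]$ such that they reproduce $(\xi,u)$ with probability at least $1/2$.

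Fix such a $\xi$, any $t$, and $w\ge h$. The number of points with threshold in $[t-uw,\,t+(1-u)w]$ is Poisson with mean $aw/(8h)$. Reproduction is invariant under affine changes of the last coordinate. Splitting the points into groups of size $4D_0$ shows that they reproduce $(\xi,t)$ except with probability $2e^{-caw/h}$.

When they do, $(\xi\cdot x-t)^k=\sum c_i(\xi_i\cdot x-t_i)^k$. On $\mathbb B$, the function $\sigma_{\xi,t}-\sum c_i\sigma_{\xi_i,t_i}$ then vanishes outside the slab $|\xi\cdot x-t|\le3w$ and is $O(w^k)$ inside it. Its squared norm is at most $Cw^{2k+1}$. Integrating the tail bound proves (a).

(b) Take $\nu$ uniform on a cap of radius $h$. The preceding argument depends only on $\nu$ and commutes with rotations. Rotate the cap so that $\zeta$ is one of the directions found there. The cap then lies in $Q(\zeta,2h)$, so $N\mu\ge(ca/h)\nu$. ∎

*Lemma 6:* If $f=\int_{\mathbb S}\int_{-1}^1a(\xi,t)\sigma_{\xi,t}\,dt\,d\mu(\xi)$ modulo $\mathcal P_k$, with $a$ square integrable, then
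$$\mathbb E\,e_N(f)^2\le\frac{16}N\iint a^2\,\Gamma\,dt\,d\mu.$$

*Proof:* Extend $a$ by zero. Let $\Pi'$ be an independent copy of $\Pi$, and put $\hat f=(8/N)\sum_{z\in\Pi'}a(z)\sigma_z$. Let $P^\perp$ project onto $V(\Pi)^\perp$. Given $\Pi$, the mean of $P^\perp\hat f$ is $P^\perp f$. The variance formula for Poisson sums gives
$$\mathbb E\operatorname{dist}(f,V(\Pi\cup\Pi'))^2\le\mathbb E\|P^\perp(f-\hat f)\|^2\le\frac8N\iint a^2\,\Gamma\,dt\,d\mu.$$
The number of points of $\Pi\cup\Pi'$ with $|t|\le1$ has mean $N/2$, so it is at most $N$ with probability at least $1/2$. Given this number, the points are i.i.d. from $\mu\otimes\mathrm{Unif}[-1,1]$. Since $\mathbb E\,e_n(f)^2$ is nonincreasing in $n$, the claim follows. ∎

### E. Proof of Theorem 1

(a) Write $g_1=\partial_v^{k+1}\psi_1$, where $\int\psi_1\ne0$ by Lemma 2. We claim that $\langle f(x_0+a\,\cdot),g_1\rangle\ne0$ for some $v$ and some ball $x_0+a\mathbb B\subset\mathbb B$.

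Otherwise these pairings also vanish for every mollification $\tilde f$ of $f$, on the smaller ball where it is defined. Integrating by parts, dividing by $a^{k+1}$, and letting $a\to0$ gives $\partial_v^{k+1}\tilde f=0$ for all $v$. Then $f\in\mathcal P_k$, a contradiction.

Rescale the ball so found to $\mathbb B$. The directions are unchanged, and the thresholds $(t_i-\xi_i\cdot x_0)/a$ have conditional density at most $a/2$. Lemma 4 with $Y=1$ and Lemma 3(a) prove (a).

(b) For $f\in\mathcal F$, we have $|\langle f,g_1\rangle|=c|\partial_v^{k+1}f|$, and $\max_v|\partial_v^{k+1}f|\ge c$. Thus $c_f$ in (a) can be taken uniform over $\mathcal F$, which gives the lower bound.

For the upper bound, take disjoint rich caps $Q_i$ with $W=\sum_ih_i^{-(2k+2)}\ge\Lambda_N(\mu)/2$. Lemma 5(a) gives $G_i\subset Q_i$ with $N\mu(G_i)\ge1/(2h_i)$ and $\Gamma\le Ch_i^{2k+1}$ on $G_i$. Define the probability measure
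$$\pi=\frac1W\sum_ih_i^{-(2k+2)}\frac{\mu|_{G_i}}{\mu(G_i)}.$$
Choose a coordinate vector $v$ with $\int|v\cdot\xi|^{k+1}d\pi\ge c$, and set
$$f(x)=\int\operatorname{sgn}(v\cdot\xi)^{k+1}(\xi\cdot x)^{k+1}\,d\pi(\xi).$$
This homogeneous polynomial has $f(v)\ge c$, so $\|f\|\ge c$. Modulo $\mathcal P_k$, we have $(\xi\cdot x)^{k+1}=(k+1)\int_{-1}^1\sigma_{\xi,t}(x)\,dt$. Lemma 6 therefore yields
$$\mathbb E\,e_N(f)^2\le\frac C{W^2}\sum_i\frac{h_i^{-(4k+4)}\,h_i^{2k+1}}{N\mu(G_i)}\le\frac CW.$$
Normalizing $f$ completes the proof. ∎

### F. Proof of Theorem 2

(a) Lemma 3(b) with $\varphi=1$, Hölder's inequality, and Lemma 3(a) give $N\le C\int H^{-d}d\xi\le C\Lambda_N^{d/(2s)}$.

Suppose that $\mu$ has a density $\rho\in L^{p_*}$. On a rich cap $Q$ of radius $h$, Hölder's inequality gives $h^{-(2k+2)}\le CN^{p_*}\int_Q\rho^{p_*}$. Summing over disjoint caps gives $\Lambda_N\le CN^{p_*}$.

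Conversely, suppose that $\Lambda_N\le CN^{p_*}$ along a subsequence. Then $\rho_N=H^{-d}/N$ is bounded in $L^{p_*}$ along it. Fix a continuous $\varphi\ge0$, and note that $\varphi(\xi)\le\varphi(\xi)+\varphi(-\xi)$, so it suffices to treat even $\varphi$. In Lemma 3(b), the set $\{H\ge a\}$ contributes $O(a^{-d}/N)$ to $\int\varphi^*\rho_N$. On its complement, $\varphi^*-\varphi$ is uniformly small when $a$ is small. Letting $N\to\infty$ and then $a\to0$ gives $\int\varphi\,d\mu\le C\|\varphi\|_{L^{p_*'}}$, where $p_*'$ is the conjugate exponent. By duality, $\mu$ has a density in $L^{p_*}$.

(b) Put $\beta=d-(d-1)/p$, so that $\alpha_p=(k+1)/\beta$ and $\beta p<2k+2$. In a disjoint family of rich caps, let $n(h)$ count those with radius in $(h/2,h]$. Then
$$n(h)/h\le CN\big(n(h)h^{d-1}\big)^{1-1/p},\qquad\text{so}\qquad n(h)\le C(Nh^\beta)^p.$$
In particular, $n(h)=0$ for $h<cN^{-1/\beta}$. Summing $n(h)h^{-(2k+2)}$ over dyadic $h$ gives $\Lambda_N\le CN^{(2k+2)/\beta}$.

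(c) *Step 1: The law.* For each $j\ge1$, there is a set $X_j\subset\mathbb S$ of $\asymp2^{j(d-1)}$ points, separated by $c2^{-j}$, whose uniform measure integrates polynomials of degree at most $2^{j+1}$ exactly [15]. For $d=2$, take a regular polygon.

If $p=1$, let $\mu_j$ be this uniform measure. If $p>1$, let $\mu_j$ have density
$$\sum_{\eta\in X_j}\big(2^j\varrho(\xi,\eta)\big)^{-(d-1)/p}\,\mathbf 1\{\varrho(\xi,\eta)\le2^{-j}\}.$$
These caps have bounded overlap, so the density exceeds $y$ on a set of measure at most $Cy^{-p}$. Hence $\mu_j(E)\le C|E|^{1-1/p}$ uniformly in $j$. With $\varepsilon'=\varepsilon/(k+1)$ and a normalizing constant $c_0$, define
$$\mu=c_0\Big(d\xi+\sum_{j\ge1}j^{-1-\varepsilon'}\mu_j\Big)\in\mathcal M_p.$$

*Step 2: A bound for polynomials.* We use Petrushev's ridge expansion [3]. Let $U_m$ be the orthonormal polynomials for the weight $(1-t^2)^{(d-1)/2}$. There are $\nu_m\asymp(m+1)^{d-1}$ such that every polynomial $P$ of degree at most $S$ satisfies
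$$P(x)=\sum_{m\le S}\nu_m\int A_m(\xi)U_m(\xi\cdot x)\,d\xi,\qquad\|P\|^2=\sum_{m\le S}\nu_m\int A_m^2\,d\xi,$$
where $A_m(\xi)=\int_{\mathbb B}P(y)U_m(\xi\cdot y)\,dy$.

Apply this on $2\mathbb B$, and use the interior $L^2$ Bernstein inequality for univariate polynomials. We obtain $q(\xi,t)$, of degree at most $S$ in each of $\xi$ and $t$, with
$$P(x)=\int q(\xi,\xi\cdot x)\,d\xi,\qquad\int\!\!\int_{-1}^1|\partial_t^{k+1}q|^2\,dt\,d\xi\le CS^{2s}\|P\|^2_{L^2(2\mathbb B)}.$$
Both integrands have degree at most $2S$ in $\xi$. We may thus replace $d\xi$ by any probability measure $\pi$ that is exact to degree $2S$. Suppose also that $\pi\le K\mu$ and that $\Gamma\le Ch^{2k+1}$ holds $\pi$-almost everywhere. Taylor's formula at $t=-1$ and Lemma 6 give
$$\mathbb E\,e_N(P)^2\le C\,\frac KN\,h^{2k+1}S^{2s}\|P\|^2_{L^2(2\mathbb B)}.\tag{9}$$

*Step 3: Two choices of $\pi$.* Let $S=2^j$. First take $\pi=d\xi$, $K=1/c_0$, and $h=N^{-1/d}$, as Lemma 5(b) permits. The factor multiplying the squared norm in (9) is then $C(S^d/N)^{2s/d}$.

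Next suppose that $u=N/(j^{1+\varepsilon'}S^d)\ge1$, and put $h=u^{-1/\beta}/(3S)$.

If $p=1$, take $\pi=\mu_j$. Each $\eta\in X_j$ has $N\mu(\{\eta\})\ge c/h$. Lemma 5(a) applies to the point mass at $\eta$, and we may take $K/N=CS^{1-d}h$.

If $p>1$, then $N\mu\ge ch^{-d}d\xi$ on $Q(\eta,3h)$ for each $\eta\in X_j$. By Lemma 5(b), $\Gamma\le Ch^{2k+1}$ on $Q(\eta,h)$. Let $\pi$ be the law of $O\eta$, where $\eta$ is uniform on $X_j$ and $O$ is an independent Haar rotation conditioned to move every point by an angle at most $h$. Every $OX_j$ is exact to degree $2S$, so $\pi$ is too.

For fixed $\eta$, the law of $O\eta$ has density at most $Ch^{1-d}$, because the stabilizer of $\eta$ has codimension $d-1$. By bounded overlap, $\pi$ has density at most $C(Sh)^{1-d}$. Again we may take $K/N=CS^{1-d}h$.

In both cases, the factor in (9) is $C(Sh)^{2k+2}\le Cu^{-2\alpha_p}$.

*Step 4: Summation.* Extend $f$ to $2\mathbb B$. By Jackson's theorem, $f=\sum_{j\ge1}P_j$ with $\deg P_j\le2^j$ and $\|P_j\|_{L^2(2\mathbb B)}\le C2^{-jr}\|f\|_{H^r}$. Put $y_j=N2^{-jd}$. Minkowski's inequality gives
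$$\big(\mathbb E\,e_N(f)^2\big)^{1/2}\le C\|f\|_{H^r}N^{-r/d}\sum_jy_j^{r/d}\min\big\{1,\ y_j^{-s/d},\ (j^{1+\varepsilon'}/y_j)^{\alpha_p}\big\}.$$
If $r>d\alpha_p$, the third entry of the minimum yields the rate $N^{-\alpha_p}$.

If $s<r<d\alpha_p$, the terms with $y_j\le1$ sum to $O(1)$. The other terms have $j\le C\log N$. They are bounded by two geometric series that meet at $y=(\log N)^{(1+\varepsilon')\alpha_p/(\alpha_p-s/d)}$. Their sum is at most $Cy^{(r-s)/d}\le C(\log N)^{\gamma_p(r)+\varepsilon}$. ∎

### G. Proof of Theorem 3

We find a direction and a scale at which $\mu$ is almost free of concentration, and test with a function oscillating in that direction.

*Step 1: Choice of direction and scale.* By the weak-type maximal inequality, there is $K=K(d)$ such that the closed set
$$G=\{\zeta:\ \mu(Q(\zeta,h))\le Kh^{d-1}\text{ for all }h>0\}$$
has $|G|\ge1/2$. For $\zeta\in G$, every rich cap $Q(\eta,h)$ satisfies
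$$1/h\le KN\big(h+\varrho(\eta,\zeta)\big)^{d-1}.\tag{10}$$

Fix $0<a<1/d$. For a large integer $J$, put
$$\theta=\frac{d(k+1)}{d(k+1)-s},\qquad Z=J^a,\qquad u=\lfloor J^{(1-ad)\theta}\rfloor,$$
$$E_j=\{\eta:\ u^{-1/d}2^{-j}\le\varrho(\eta,G)\le3Z2^{-j}\}.$$
Each point lies in at most $C\log J$ of these sets. Hence some $j\in(J,2J]$ has $\mu(E_j)\le C(\log J)/J$. Set $S=2^j$ and $N=uS^d$. By Fubini's theorem, there is $\zeta\in G$ with
$$T:=N\mu\big(E_j\cap Q(\zeta,3Z/S)\big)\le CSu\,Z^{d-1}\frac{\log J}J\le CSu^{1-1/\theta}.$$
Since $1-1/\theta=s/(d(k+1))$,
$$T^{2k+2}\le CS^{2k+2}u^{2s/d}.\tag{11}$$

*Step 2: Bounds on $H$.* Let $\mathcal Q$ be the family of rich caps contained in $E_j\cap Q(\zeta,3Z/S)$. Disjoint members of it satisfy $\sum1/h_i\le T$. Lemma 3(a) thus gives
$$\int\sup_{Q\in\mathcal Q}H_Q^{-2s}\,d\xi\le CT^{2k+2}.\tag{12}$$

For every other rich cap $Q=Q(\eta,h)$ and every $\xi\in Q(\zeta,Z/S)$, we claim that
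$$H_Q(\xi)^{-d}\le CN.\tag{13}$$

- If $h\ge N^{-1/d}$, this follows from $H_Q\ge h$.
- If $h<N^{-1/d}$ and $\varrho(\eta,G)<2N^{-1/d}$, then (10) at a nearest point of $G$ gives $1/h\le CN^{1/d}$.
- If $\varrho(\eta,\zeta)\ge2Z/S$, then $\varrho(\xi,\eta)\ge\varrho(\eta,\zeta)/2$, and (10) gives (13).

A rich cap in none of these cases belongs to $\mathcal Q$, which proves the claim.

Now let $\Delta=\varrho(\xi,\zeta)>Z/S$, and let $Q(\eta,h)$ be any rich cap. If $h+\varrho(\xi,\eta)\ge\Delta$, then (10) gives (13). Otherwise it gives $1/h\le CN\Delta^{d-1}$. Hence
$$1/H(\xi)\le CSu\,(S\Delta)^{d-1}.\tag{14}$$

*Step 3: The target.* For an integer $A$, put
$$Y(\xi)=\Big(\frac{\sin S\chi}{S\sin\chi}\Big)^A,\qquad\chi=\arccos(\xi\cdot\zeta).$$
On $\mathbb S$, this is a homogeneous polynomial of degree $m=A(S-1)$. It satisfies $|Y|\le C(1+S\varrho(\xi,\zeta))^{-A}$, and $|Y|\ge c$ on $Q(\zeta,1/S)$. Fix $A$ so that $a\big(2A-(2s+1)(d-1)\big)\ge2s\theta$. Then $\int Y^2d\xi\asymp S^{1-d}$, and (11)–(14) bound the integral in (7) by
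$$I\le C\Big(S^{1-d}N^{2s/d}+T^{2k+2}+S^{2k+2}u^{2s}Z^{(2s+1)(d-1)-2A}\Big)\le CS^{2k+2}u^{2s/d}.$$

For $\Psi=Ye^{im\vartheta}$, we have $R_\Psi=Y(\xi)\phi(t)$, where
$$\phi(\cos\vartheta)=\sin^{2L-1}\vartheta\,\cos((m+2L)\vartheta).$$
By (2) and (5), $\|\phi\|_{\dot H^b}\le CS^b$ for $0\le b\le M$. Also $\|\phi'\|_2\ge cS$, so the inequality $\|\phi'\|_2\le\|\phi\|_2^{1-1/s}\|\phi\|_{\dot H^s}^{1/s}$ gives $\|\phi\|_{\dot H^s}\ge cS^s$.

Take $v=\zeta$. Since $s+r\le M$, (4) yields
$$\|g_\Psi\|\asymp S^{k+1},\qquad\|g_\Psi\|_{H^r(\mathbb R^d)}\le CS^{k+1+r}.$$
Set $f_N=g_\Psi/\|g_\Psi\|_{H^r(\mathbb R^d)}$, so that $\langle f_N,g_\Psi\rangle\ge cS^{k+1-r}$. By Lemma 4, with confidence $1-\delta$,
$$e_N(f_N)\ge c\,\delta^sS^{-r}u^{-s/d}=c\,\delta^sN^{-r/d}u^{(r-s)/d}\ge c\,\delta^sN^{-r/d}J^{(1-ad)\gamma_1(r)}.$$
Finally, $\log N\asymp J$. Choosing $a$ with $ad\,\gamma_1(r)<\varepsilon$ and letting $J\to\infty$ proves the theorem. ∎

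## V. Conclusion

For independent neurons with uniform thresholds, the $L^2$ saturation order on the ball is governed by the packing quantity (1). For ReLU, unsharing the thresholds and changing the law of the directions gives almost optimal rates for $(d+3)/2<r<2d$ without adding depth. Among fixed laws, the critical exponent of the logarithmic loss in that range is $2(2r-d-3)/(3(d-1))$. The Sobolev rate at the endpoint $r=d(k+1)$ and singular laws of the thresholds are not treated here.
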